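# Synchronous representation of Gibbs fields by monotone iteration.

Claude

*Autonomous unpublished manuscript*

**Abstract**

Younes proved that every Gibbs field on $n$ sites is an $n$-periodic synchronous random field. We give a short proof whose only analytic ingredient is the convergence of bounded increasing sequences. The representing field is the limit of an explicit iteration, and a variant of this iteration gives a representation by a normalized potential. We also prove identifiability of the parametrization by a single coupling argument, which applies directly to infinite lattices and does not require stationarity.

**Keywords.** Gibbs fields, synchronous sampling, monotone iteration, coupling, identifiability.

**AMS Classification.** Primary: 60G60, 60K35. Secondary: 62F10, 65Y05.

## 1 Introduction.

Fix a set $S$ of $n$ sites and a finite state space $F$, and write $\Omega=F^S$. By a Gibbs field we mean a probability on $\Omega$ which charges every configuration. These fields form a set $\mathcal P^+(F,S)$. They are usually simulated one site at a time, and it is natural to ask whether all sites can instead be updated at once, independently given the past.

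With reversible Markov chains this is possible only for a restricted class of fields ([Dawson 1975], [Kozlov and Vasilyev 1980]). Younes enlarged the class by allowing chains with a memory of $k-1$ steps, subject to a cyclic form of reversibility ([Younes 1994], [Younes 1996]). The resulting fields are called $k$-periodic synchronous, and form a set $\mathcal S_k(F,S)$. His representation theorem ([Younes 1996], Theorem 4) states that

$$\mathcal S_n(F,S)=\mathcal P^+(F,S).$$

His proof, the only earlier one we know, starts from $n$ copies of the configuration, tied together by a penalty on their disagreements. When the penalty is strong, the law of one copy is close to the prescribed field. The difficulty is to make it exactly equal. For this he estimates the error through a counting formula, bounds the inverse differential and the second differential of the parametrization, and applies a quantitative inverse mapping theorem.

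We keep Younes's construction by penalized copies and replace the analysis. The unnormalized law of one copy is a main term plus a positive error. Since the law is normalized afterwards, the error need not be removed: it is enough to give every configuration the same relative excess. This leads to an equation with nonnegative coefficients, which is solved by an increasing sequence. No derivative, matrix inversion or topological theorem is needed. Iteration between a subsolution and a supersolution is classical (see [Amann 1976]); our contribution is to put the problem in a form where it applies.

Related constructions appear elsewhere. For pair interactions, two penalized copies are used in [Dai Pra et al. 2012] for approximate parallel sampling. For sigmoid belief networks, [Smirnov 2026] passes from approximate to exact representation by Brouwer's theorem. That theorem could also be used here, but monotonicity makes it unnecessary.

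The other principal result of [Younes 1996], its Theorem 8, is the identifiability of stationary local potentials on $\mathbb Z^d$. It is obtained there from differential estimates uniform in the volume, Dobrushin's comparison theorem, and a passage to the limit along tori. We give a direct proof of this result as well. The intermediate differential estimates and diffeomorphism statements of that paper are neither used nor reproved.

Section 2 recalls the definition of synchronous fields. The whole proof of the representation theorem is in Sections 3.1 and 3.2, and Section 3.3 adapts it to normalized potentials. Section 4 deals with identifiability.

## 2 Periodic synchronous fields.

### 2.1 Notation and definition.

We view $X=(x^1,\dots,x^k)\in\Omega^k$ as an array with *rows* $x^p\in\Omega$ and *columns* $X_s=(x_s^1,\dots,x_s^k)\in F^k$. Row indices are read modulo $k$. A bar denotes $k$-fold repetition. Thus $\bar x=(x,\dots,x)$ is an array when $x\in\Omega$, and $\bar b=(b,\dots,b)$ is a column when $b\in F$.

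Following [Younes 1996], let $\mathcal D_k(F,S)$ consist of the strictly positive probabilities $\mu$ on $\Omega^k$ such that:

(a) $\mu$ is unchanged when the rows are permuted cyclically;

(b) under $\mu$, the entries of the first row are independent given the other rows.

The *first marginal* of $\mu$ is the law of $x^1$. The set of first marginals of elements of $\mathcal D_k(F,S)$ is $\mathcal S_k(F,S)$. It is clearly contained in $\mathcal P^+(F,S)$.

### 2.2 The associated sampler.

Given the last $k-1$ configurations $x^2,\dots,x^k$, draw the next one from $\mu(\,\cdot\mid x^2,\dots,x^k)$. By (b), all sites can be drawn in parallel. By (a), this step preserves the law of $k-1$ consecutive rows under $\mu$. The transition probabilities are positive, so the law of the current configuration converges to the first marginal of $\mu$.

## 3 Exact representation of Gibbs fields.

### 3.1 A family of synchronous distributions.

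For a column $\xi\in F^k$ and an array $X\in\Omega^k$, put

$$v(\xi)=\sum_{p=1}^k\mathbf 1\{\xi^p\ne\xi^{p+1}\},\qquad V(X)=\sum_{s\in S}v(X_s).$$

Then $V(X)=0$ if all rows of $X$ are equal, and $V(X)\ge1$ otherwise.

Now take $k=n$ and $S=\{1,\dots,n\}$. A square array has $n$ cyclic *diagonals*, each of which is a configuration:

$$D_pX=(x_1^p,x_2^{p+1},\dots,x_n^{p+n-1})\in\Omega,\qquad p=1,\dots,n.$$

For $\alpha>0$ and $g:\Omega\to(0,\infty)$, let $\mu_g^\alpha$ be the probability on $\Omega^n$ proportional to

$$w_g(X)=e^{-\alpha V(X)}\prod_{p=1}^n g(D_pX)^{1/n}. \tag{1}$$

**Proposition 1** *The distribution $\mu_g^\alpha$ belongs to $\mathcal D_n(F,S)$.*

Proof. The weights are positive. A cyclic permutation of the rows preserves $V$ and permutes the diagonals, which gives (a). Each column and each diagonal contains exactly one entry of the first row. So, when the other rows are fixed, (1) is a product of functions of the individual variables $x_s^1$. This gives (b). □

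**Theorem 1** *Let $\pi\in\mathcal P^+(F,S)$, and suppose that*

$$e^{\alpha}\ge \frac{2|F|^{n^2}}{\min_x\pi(x)}. \tag{2}$$

*Then there is a function $g$, with $\pi\le g\le2\pi$, such that the first marginal of $\mu_g^\alpha$ is $\pi$.*

Together with Proposition 1, this is the representation theorem.

**Corollary 1** *If $|S|=n$, then $\mathcal S_n(F,S)=\mathcal P^+(F,S)$.*

### 3.2 Proof of Theorem 1.

Every diagonal of $\bar x$ equals $x$, so $w_g(\bar x)=g(x)$. The total weight of the arrays with first row $x$ is therefore

$$g(x)+\pi(x)\,r_g(x),\qquad\text{where}\quad r_g(x)=\frac1{\pi(x)}\sum_{X:\ x^1=x,\ X\ne\bar x}w_g(X). \tag{3}$$

We give to each configuration the relative errors of all the others, by setting

$$(Tg)(x)=\pi(x)\Big(1+\sum_{y\ne x}r_g(y)\Big).$$

If $Tg=g$, the total weight in (3) equals $\pi(x)\big(1+\sum_{y\in\Omega}r_g(y)\big)$. The factor in parentheses does not depend on $x$, so the first marginal of $\mu_g^\alpha$ is $\pi$. It remains to find such a $g$.

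By (1), $T$ is continuous, and $g\le g'$ implies $Tg\le Tg'$. Suppose that $\pi\le g\le2\pi$. Then $g\le2$, so an array whose rows are not all equal has weight at most $2e^{-\alpha}$. There are $|F|^{n^2}$ arrays, and (2) gives

$$\sum_{y\in\Omega}r_g(y)\le\frac{2e^{-\alpha}|F|^{n^2}}{\min_x\pi(x)}\le1.$$

Hence $\pi\le Tg\le2\pi$. By induction,

$$\pi\le T\pi\le T^2\pi\le\cdots\le2\pi.$$

This sequence converges, and its limit $g$ satisfies $Tg=g$ by continuity. □

### 3.3 Case of normalized potentials.

Younes's proof shows a little more than Corollary 1: the representing field can be taken in his parametrization by normalized potentials. We recover this by a small change in $T$.

A *potential* $\mathbf u=(u_C)$ is a family of real functions indexed by nonempty subsets of $S$, where $u_C(x)$ depends only on the $x_s$ with $s\in C$. Fix $a\in F$. The potential is *normalized* if $u_C(x)=0$ as soon as $x_s=a$ for some $s\in C$. We write $\mathbf a$ for the configuration identically equal to $a$, and $x_D^a$ for the configuration equal to $x$ on $D$ and to $a$ elsewhere.

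Suppose that only sets with at most $k$ elements occur, and that each has been given an ordering $C=\{c_1,\dots,c_l\}$. As in [Younes 1996], set

$$\tilde u_C(X)=\frac1k\sum_{p=1}^k u_C(x_{c_1}^p,\dots,x_{c_l}^{p+l-1}), \tag{4}$$

and let $\mu^\alpha_{k,\mathbf u}$ be proportional to $\exp(-\alpha V-\sum_C\tilde u_C)$. Note that $\tilde u_C(\bar x)=u_C(x)$. The sum in (4) is cyclically invariant, and each of its terms involves at most one entry of the first row. Hence $\mu^\alpha_{k,\mathbf u}\in\mathcal D_k(F,S)$, as in Proposition 1. Formula (1) is the case where $k=n$ and the only term is $u_S=-\log g$.

**Theorem 2** *Let $\pi\in\mathcal P^+(F,S)$. For every sufficiently large $\alpha$, there is a normalized potential $\mathbf u$ such that the first marginal of $\mu^\alpha_{n,\mathbf u}$ is $\pi$.*

Proof. For $g$ in the box $Q=\{g:\pi\le g\le2\pi\}$ and $C\ne\emptyset$, put

$$u_C^g(x)=-\sum_{D\subset C}(-1)^{|C\setminus D|}\log g(x_D^a).$$

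If $x_s=a$ for some $s\in C$, the terms cancel in pairs, so $\mathbf u^g$ is normalized. Inclusion–exclusion gives $\sum_{C\neq\emptyset}u_C^g(x)=\log g(\mathbf a)-\log g(x)$. Replace the weights (1) by

$$w_g(X)=g(\mathbf a)\exp\Big(-\alpha V(X)-\sum_C\tilde u_C^g(X)\Big).$$

We still have $w_g(\bar x)=g(x)$, so (3) still applies.

Each term of $r_g(x)$ is a smooth function of $g$, independent of $\alpha$, multiplied by $e^{-\alpha V(X)}\le e^{-\alpha}$. Since $Q$ is compact, for all large $\alpha$ we have $0\le r_g(x)\le\frac12$ and $|\partial r_g(x)/\partial g(y)|\le\frac12$ on $Q$, for all $x,y$. Now set

$$(Tg)(x)=\pi(x)\Big(1+\tfrac12\sum_y g(y)-r_g(x)\Big).$$

This map sends $Q$ into $Q$, because $1\le\sum_yg(y)\le2$. It preserves order on $Q$, because its partial derivatives are nonnegative. As before, $T^m\pi$ increases to a fixed point $g$. For this $g$, the total weight in (3) is $\pi(x)\big(1+\frac12\sum_yg(y)\big)$, so $\mathbf u^g$ is the required potential. □

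## 4 Case of countable S: identifiability.

### 4.1 Local potentials.

From now on, $S$ is finite or countable. Fix integers $k,N\ge1$ and a family $\mathcal C$ of nonempty ordered subsets of $S$. We assume that each set has at most $k$ elements and that each site lies in at most $N$ sets. Potentials are indexed by $\mathcal C$, and $\|\mathbf u\|=\sup_{C,x}|u_C(x)|$. Let $B_s$ be the union of $\{s\}$ and the sets of $\mathcal C$ containing $s$, so that $|B_s|\le Nk$.

For $\xi\in F^k$, let $H_s^{\mathbf u}(\xi,X)$ be the value of $\sum_{C\ni s}\tilde u_C$ at the array obtained from $X$ by replacing column $s$ with $\xi$. It depends on $X$ only through the columns in $B_s\setminus\{s\}$. Denote by $\mathcal G(\alpha,\mathbf u)$ the set of probabilities $\mu$ on $\Omega^k$ such that, for every $s$,

$$\mu(X_s=\xi\mid X_t,\ t\ne s)\ \propto\ \exp\big(-\alpha v(\xi)-H_s^{\mathbf u}(\xi,X)\big). \tag{5}$$

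For finite $S$, this set contains $\mu^\alpha_{k,\mathbf u}$. For infinite $S$, it contains every Gibbs distribution, in the sense of [Georgii 1988], with formal energy $\alpha V+\sum_C\tilde u_C$.

**Theorem 3** *For every $M>0$ there is $\alpha_0>0$, depending only on $|F|,k,N,M$, with the following property. Let $\alpha>\alpha_0$, and let $\mathbf u,\mathbf u'$ be normalized potentials of norm at most $M$. If $\mu\in\mathcal G(\alpha,\mathbf u)$ and $\mu'\in\mathcal G(\alpha,\mathbf u')$ have the same first marginal, then $\mathbf u=\mathbf u'$ and $\mu=\mu'$.*

Remark. This contains Theorem 8 of [Younes 1996]. There $S=\mathbb Z^d$, $k=(2h)^d$ for an integer $h\ge1$, and $\mathcal C$ consists of the sets of diameter at most $h$ in the maximum norm. These sets have at most $(h+1)^d\le k$ elements, and one can take $N=2^{(2h+1)^d}$. The bound assumed there is on the Lipschitz constants of the $u_C$ for the Hamming distance. It implies the same bound on $\|\mathbf u\|$, since changing one coordinate in $C$ to $a$ makes $u_C$ vanish. Theorem 3 also covers every finite $S$, with $\mathcal C$ the family of all nonempty sets of at most $k$ sites.

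For the proof, fix $\alpha>0$, normalized potentials $\mathbf u,\mathbf u'$ of norm at most $M$, and $\mu\in\mathcal G(\alpha,\mathbf u)$, $\mu'\in\mathcal G(\alpha,\mathbf u')$. Put $\delta=\|\mathbf u-\mathbf u'\|$. A *coupling* is the law $P$ of a pair $(X,Y)$ with $X\sim\mu$ and $Y\sim\mu'$. We set

$$\rho(P)=\sup_sP(X_s\ne Y_s).$$

In the next two lemmas, $K_1,K_2\ge1$ depend only on $|F|,k,N,M$.

**Lemma 1** *Every coupling $P$ satisfies $\delta\le K_2\,\rho(P)$.*

**Lemma 2** *If $\mu$ and $\mu'$ have the same first marginal, some coupling $P$ satisfies $\rho(P)\le K_1e^{-\alpha}\big(\delta+\rho(P)\big)$.*

Proof of Theorem 3. The coupling of Lemma 2 satisfies $\rho(P)\le K_1(K_2+1)e^{-\alpha}\rho(P)$, by Lemma 1. For $\alpha>\alpha_0=\log\big(K_1(K_2+1)\big)$, this forces $\rho(P)=0$. Hence $X=Y$ almost surely, and $\delta=0$. □

### 4.2 Proofs of Lemmas 1 and 2.

Put $L=NM$, which bounds $|H_s^{\mathbf u}|$ and $|H_s^{\mathbf u'}|$.

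Proof of Lemma 1. We apply the usual Möbius formula for a potential ([Grimmett 1973]) to constant columns. Fix $C\in\mathcal C$, $s\in C$ and $x\in\Omega$. For $D\subset C$, let $E_D$ be the event that every row agrees with $x_D^a$ on $B_s$. If $s\in D$, the events $E_D$ and $E_{D\setminus\{s\}}$ prescribe the same columns on $B_s\setminus\{s\}$. So (5) and normalization give

$$\log\mu(E_{D\setminus\{s\}})-\log\mu(E_D)=\sum_{A\in\mathcal C:\ s\in A\subset D}u_A(x).$$

Multiply by $(-1)^{|C\setminus D|}$ and sum over the sets $D$ with $s\in D\subset C$. On the right only $A=C$ survives, so

$$u_C(x)=-\sum_{D\subset C}(-1)^{|C\setminus D|}\log\mu(E_D). \tag{6}$$

These logarithms are bounded independently of $\alpha$. Indeed, by (5), each constant value of a column has conditional probability at least $\eta=|F|^{-k}e^{-2L}$ given the other columns. Successive conditioning gives $\mu(E_D)\ge\eta^{Nk}$.

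The same formula and bound hold for $\mathbf u'$ and $\mu'$. Since $E_D$ involves at most $Nk$ columns, $|\mu(E_D)-\mu'(E_D)|\le Nk\,\rho(P)$. Subtracting the two versions of (6) proves the lemma with $K_2=2^kNk\,\eta^{-Nk}$. □

Proof of Lemma 2. We improve a coupling by local resampling, an idea due to Dobrushin ([Dobrushin 1970]; see also [Dobrushin and Shlosman 1985], [Rebeschini and van Handel 2013]).

Consider the couplings under which $x^1=y^1$ almost surely. There is at least one: draw the common first row, then complete the two arrays according to their conditional laws. These couplings form a weakly closed set of probabilities on a compact metrizable space, hence a compact set. Choose summable numbers $\lambda_s>0$, and let $P$ minimize over this set the continuous function

$$\sum_s\lambda_sP(X_s\ne Y_s). \tag{7}$$

Fix $s$, draw $(X,Y)$ from $P$, and let $b=x_s^1=y_s^1$. Under $\mu$, the law of column $s$ given its first entry $b$ and the other columns is $q/Z$, where

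$$q(\xi)=\exp\big(-\alpha v(\xi)-H_s^{\mathbf u}(\xi,X)+H_s^{\mathbf u}(\bar b,X)\big),\qquad Z=\sum_\xi q(\xi),$$

and $\xi$ ranges over the columns with $\xi^1=b$. Define $q'$ and $Z'$ in the same way from $\mathbf u'$ and $Y$. Note that $q(\bar b)=q'(\bar b)=1$, and in particular $Z\ge1$.

Redraw $X_s$ and $Y_s$ from $q/Z$ and $q'/Z'$, jointly, so that they differ with probability equal to the total variation distance of these laws. That distance is

$$\frac12\sum_\xi\Big|\frac{q(\xi)}Z-\frac{q'(\xi)}{Z'}\Big|\le\frac{\sum_\xi|q(\xi)-q'(\xi)|+|Z-Z'|}{2Z}\le\sum_{\xi\ne\bar b}|q(\xi)-q'(\xi)|.$$

Each array has been resampled from its own conditional law, and the first rows have not changed. The new pair is thus again a coupling of the kind considered. Only the term of index $s$ in (7) can have changed, so minimality gives

$$P(X_s\ne Y_s)\le \mathbb E_P\sum_{\xi\ne\bar b}|q(\xi)-q'(\xi)|. \tag{8}$$

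Let $I$ be the indicator that $X_t\ne Y_t$ for some $t\in B_s$. Then $\mathbb E_PI\le Nk\,\rho(P)$, and for every $\xi$,

$$|H_s^{\mathbf u}(\xi,X)-H_s^{\mathbf u'}(\xi,Y)|\le N\delta+2LI.$$

The columns in (8) are not constant, so $v(\xi)\ge1$. The exponential is $e^{2L}$-Lipschitz on $[-2L,2L]$, and therefore

$$|q(\xi)-q'(\xi)|\le2e^{2L-\alpha}(N\delta+2LI).$$

There are at most $|F|^k$ terms in (8), whence

$$P(X_s\ne Y_s)\le2N|F|^ke^{2L-\alpha}\big(\delta+2kL\,\rho(P)\big).$$

Taking the supremum over $s$ proves the lemma with $K_1=2N|F|^ke^{2L}(1+2kL)$. □
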